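# On Logarithmic Simulated Annealing for Conjunctions Learned from Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** ALBRECHT and WONG [1] illustrate their analysis of the cooling schedule $\Gamma/\ln(k+2)$ by one configuration space: the conjunctions that agree with examples of a hidden conjunction of $\lceil\log n\rceil$ out of $n$ variables, with the length as objective function. We determine the escape depth of this space and the run-time of annealing on it. We assume one positive and $n^\alpha$ uniformly distributed negative examples, with $\alpha>1$ fixed, and we start from the full conjunction. With high probability, the maximum escape depth is $\Gamma^*=\log\log n+O(1)$. If $\Gamma-\Gamma^*\to\infty$ and $\Gamma=o(\log n)$, the hidden conjunction is first reached after
$$n^{(1+o(1))\,\frac{\Gamma}{\Gamma-\Gamma^*}\,\log n}$$
transitions. No choice $\Gamma\ge\Gamma^*$ improves the leading exponent of exhaustive search, and HAJEK's critical value $\Gamma=\Gamma^*$ requires $n^{\Omega(\log n\log\log n)}$ transitions.

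## 1 Introduction

Simulated annealing goes back to KIRKPATRICK et al. [12] and ČERNÝ [5]. It is a local search that accepts deteriorations of the objective function with a probability controlled by a temperature.

For a constant temperature, lower bounds are known on several random problems with a hidden solution. JERRUM [11] treated planted cliques, and LOVIG and ZADIK [14] treated the set cover instances of group testing. Their bottleneck arguments show that an unfavourable initial state exists. CHEN, MOSSEL, and ZADIK [7] proved a bound $n^{\Omega(\log n)}$ for the natural start in the empty clique, at inverse temperatures $o(\log n)$.

For the decreasing temperature $\Gamma/\ln(k+2)$, HAJEK [9] showed that convergence to the optimum is equivalent to $\Gamma\ge\Gamma^*$, where $\Gamma^*$ is the maximum escape depth from local minima. Finite-time estimates such as [4,15] involve further parameters of the configuration space. ALBRECHT and WONG [1] stated, with a sketch of proof, that $n^{O(\Gamma)}+\log^{O(1)}(1/\varepsilon)$ transitions suffice for confidence $1-\varepsilon$, where $n$ bounds the number of neighbours. Specially constructed instances show that a small depth does not in general imply a small run-time (SASAKI and HAJEK [17]; see also [6]). The application proposed in [1], however, is the average case, once the depth has been estimated.

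The only example in [1] is the search for a short conjunction that agrees with given data. The same authors later applied annealing to uniformly distributed examples of Boolean functions [2]. We ask how deep the landscape of this example is for random data, and how the depth enters the run-time. The example is a planted hitting set problem. Optimal and greedy solutions of random covering problems have been studied [3,19], but we know of no earlier determination of their escape depth or of the annealing time.

We take $\lceil n^\alpha\rceil$ uniformly distributed negative examples, $\alpha>1$, and start from the full conjunction. We prove that $\Gamma^*=\log\log n+O(1)$ with high probability. Exhaustive search inspects $n^{(1+o(1))\log n}$ candidates. For $\Gamma-\Gamma^*\to\infty$ and $\Gamma=o(\log n)$, the run-time of annealing is this number raised to the power $(1+o(1))\,\Gamma/(\Gamma-\Gamma^*)$. For instance, $\Gamma=2\log\log n$ gives $n^{(2+o(1))\log n}$, so the bound of [1] fails on almost all of these instances. Unlike the lower bounds cited above, ours is matched by an upper bound with the same leading constant in the exponent.

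The formula has a simple interpretation. The chain can travel far only above a certain length of terms, and it spends most of its time in traps about $\Gamma^*$ below that length. Thus $k$ transitions contain about $k^{1-\Gamma^*/\Gamma}$ excursions, each of which succeeds with probability about $n^{-\log n}$.

The proof uses canonical paths [18], JERRUM's gateways [11], the exclusion of tuples of overlapping solutions [8,16], and the $L^p$ method of HOLLEY and STROOCK [10]. As in [13], we need information about a chain that is far from mixed. The main new steps are Lemmas 2 to 4, which locate the barrier up to an additive constant, and the pointwise estimate of Lemma 9.

## 2 Preliminaries

We write $\log$ for the binary logarithm, fix $\alpha>1$, and set
$$L:=\log n,\qquad \Lambda:=\log L,\qquad \ell:=\lceil L\rceil,\qquad m:=\lceil n^\alpha\rceil,\qquad \eta:=(\alpha-1)/3 .$$
Throughout, $n$ is large. The letter $C$ denotes constants that depend only on $\alpha$ and may change from line to line. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

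After renaming literals, the positive example is the all-one vector. A conjunction that accepts it is a set $S\subseteq[n]$, called a *term*. It accepts the subcube $Q_S:=\{z: z_i=1\text{ for all }i\in S\}$. The hidden term $T$ has length $\ell$. The *sample* consists of $m$ independent negative examples, uniformly distributed on $\{0,1\}^n\setminus Q_T$. Their coordinates outside $T$ are independent fair bits. An example $z$ lies in $Q_S$ with probability $(2^{-|S|}-2^{-|S\cup T|})/(1-2^{-\ell})$. Hence

$$(1)\qquad \Pr\{z\in Q_S\}\le 2^{-|S|}\ \text{ for all }S,\qquad \Pr\{z\in Q_S\}\ge 2^{-|S|-1}\ \text{ if }T\not\subseteq S .$$

Let $\mathrm{err}(S)$ be the number of negative examples in $Q_S$. The configuration space is $\mathcal F:=\{S:\mathrm{err}(S)=0\}$, and the objective function is $|S|$. The family $\mathcal F$ is closed under adding literals. Its members of length $s$ form the level $\mathcal F_s$. The neighbourhood $\mathcal N_S$ consists of $S$ and the members of $\mathcal F$ that differ from $S$ in one literal.

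We use the Markov chain of [1], started at $X_0=[n]$. Given $X_k$, a uniform element of $\mathcal N_{X_k}$ is generated. A longer term is accepted with probability $x_k$, and any other term with probability $1$, where

$$(2)\qquad \beta_k:=\frac{\ln(k+2)}{\Gamma},\qquad x_k:=e^{-\beta_k},\qquad b_k:=\frac{\beta_k}{\ln n}.$$

Thus $k+2=n^{b_k\Gamma}$. The unindexed symbols $\beta,x,b$ are related in the same way. We put $\mathbf a_S(k):=\Pr\{X_k=S\}$ and $\tau:=\min\{k:X_k=T\}$. By $k_\varepsilon$ we denote the first step from which on $\mathbf a_T(k)\ge1-\varepsilon$.

**Definition 1** *A local minimum is a non-optimal $S\in\mathcal F$ without a shorter neighbour. Its depth is the least $h$ such that a shorter term can be reached from $S$ through terms of length at most $|S|+h$. The maximum depth is denoted by $\Gamma^*$.*

In our setting, HAJEK's theorem takes the following form. It serves only to interpret our results.

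**Theorem 1** [9] *For a fixed sample, the probability that $X_k$ is optimal tends to $1$ as $k\to\infty$ if and only if $\Gamma\ge\Gamma^*$.*

For fixed $\beta$, the transition matrix $P$ is reversible with respect to $w(S):=|\mathcal N_S|\,x^{|S|}$. We use the inner product with weights $w$, its norm $\|\cdot\|$, and the Dirichlet form
$$\mathcal E(\phi):=\langle\phi,(I-P)\phi\rangle=\sum_{\{S,S'\}}x^{\max(|S|,|S'|)}\,(\phi(S)-\phi(S'))^2 ,$$
where the sum is over pairs of neighbours. Since $P(S,S)\ge1/(n+1)$, every eigenvalue $\theta$ is at least $-1+1/n$. Therefore $\theta^2+\theta^2(1-\theta)/n\le1$, that is,

$$(3)\qquad \|P\phi\|^2+\tfrac1n\,\mathcal E(P\phi)\le\|\phi\|^2 .$$

Finally, let $B_s:=\binom ns$, $\lambda_s:=m2^{-s}$, and $s_*:=\lceil\log(m/\ln n)\rceil$. Then $s_*=(\alpha-o(1))L$ and $\frac12\ln n<\lambda_{s_*}\le\ln n$.

## 3 Analysis of the Escape Depth

We shall see that terms can be moved far at length $s_*+C$, but not at length $s_*-C$. First we collect some counting properties. A literal $i\in S\in\mathcal F$ is called *essential* if $S\setminus\{i\}\notin\mathcal F$. Let $H:=2\lceil\log(mn)\rceil+2$, so that $s_*\le H\le CL$.

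**Lemma 1** *W.h.p. the following hold.*

(a) *Every $S\in\mathcal F$ with $|S|\le s_*-\Lambda-C$ contains $T$. In particular, $T$ is the unique optimum.*

(b) *For every integer $0\le d\le\Lambda-3$, at least $n^{-3\cdot2^d}B_{s_*-d}$ members of $\mathcal F_{s_*-d}$ are disjoint from $T$.*

(c) *No member of $\mathcal F$ has more than $H$ essential literals.*

(d) *Any $\lfloor L/2\rfloor$ negative examples have a common zero coordinate.*

(e) *No negative example has more than $2n/3$ ones.*

**Proof:** (a) By (1), a term of such a length $s$ that does not contain $T$ lies in $\mathcal F$ with probability at most $e^{-\lambda_s/2}\le n^{-2^{C-2}L}$. There are at most $n^{s_*}$ such terms.

(b) Let $s=s_*-d$, so that $\lambda_s\le2^d\ln n\le(s/8)\ln n$. Let $Y$ count the terms in question. Then
$$\mathbf EY=\binom{n-\ell}{s}(1-2^{-s})^m\ge\tfrac12B_s\,e^{-2\lambda_s}.$$
Disjoint subsets of $[n]\setminus T$ lie in $\mathcal F$ independently. For two $s$-subsets with $i\ge1$ common literals, the joint probability exceeds the product by a factor of at most
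$$\exp(2\lambda_s2^{i-s})\le\exp(2\lambda_s i/s)\le n^{i/4}.$$
Such pairs form a fraction of at most $(2s^2/n)^i$ of all pairs. Hence $\mathrm{Var}\,Y=O(n^{-1/2})(\mathbf EY)^2$. By Chebyshev's inequality, w.h.p. $Y\ge\mathbf EY/2$ for all $d$.

(c) An essential literal $i$ is witnessed by an example whose only zero in $S$ is at $i$. Put $h=H/2$. Given $2h$ essential literals, the witnesses of $h$ of them are distinct and equal $1$ on the other $h$. The sample contains such an all-one block with probability at most $(mn)^h2^{-h^2}\le2^{-h}$.

(d) The failure probability is at most $m^L(1-n^{-1/2})^{n-\ell}$.

(e) This follows from the Chernoff bound. **q.e.d.**

The next lemma has to hold for all pairs of terms simultaneously. For this reason we try many orders of exchanging literals and show that they cannot all fail.

**Lemma 2** *W.h.p. the following holds for all $s_*\le s\le H$ and all $S,S'\in\mathcal F_s$ with $|S\setminus S'|\ge\eta L$. There is a path of length $O(L)$ from $S$ to $S'$ in $\mathcal F$, each term of which consists of an $s$-subset of $S\cup S'$ and at most $C$ further literals.*

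**Proof:** Fix arbitrary $s$-sets $S,S'$ with $D:=|S\setminus S'|\ge\eta L$. Write $S\setminus S'=\{y_j\}$ and $S'\setminus S=\{y'_j\}$ with $j\in\mathbb Z_D$. For a cyclic interval $I\subseteq\mathbb Z_D$, let $U_I$ arise from $S$ by replacing $y_j$ with $y'_j$ for all $j\in I$. For every $i\in\mathbb Z_D$, fix a non-empty proper interval $I_i$ that starts at $i$. Define
$$Y(z):=|\{i: z\in Q_{U_{I_i}}\}|\quad\text{for }z\notin Q_S\cup Q_{S'},$$
and $Y(z):=0$ otherwise. We claim that a random example satisfies

$$(4)\qquad \Pr\{Y(z)\ge q\}\le D\,2^{-s-q+1},\qquad q\ge1 .$$

Suppose $Y(z)\ge q$. Then $z$ equals $1$ on $S\cap S'$. Hence the sets $Z:=\{j:z_{y_j}=0\}$ and $Z':=\{j:z_{y'_j}=0\}$ are non-empty. If $i$ is counted by $Y(z)$, then $Z\subseteq I_i$ and $Z'\cap I_i=\emptyset$. Going round the cycle from $i$, we therefore meet all of $Z$ before any element of $Z'$.

Consequently, the cyclic order of $Z\cup Z'$ has exactly one place where some $j'\in Z'$ is followed by some $j\in Z$, and every counted index lies in the arc $(j',j]$. Let $i$ be the last counted index of this arc. The $q-1$ positions preceding $i$ belong to neither $Z$ nor $Z'$. Thus $z$ equals $1$ on $U_{I_i}$ and on both literals of each of these positions. These are $s+q-1$ literals, determined by $i$. Now (1) gives (4).

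By (4), $\mathbf E(3/2)^{Y(z)}\le1+6D2^{-s}$. Since $\lambda_s\le\ln n$, the sum of $Y$ over the sample reaches $KLD$ with probability at most
$$e^{6D\lambda_s}(2/3)^{KLD}\le n^{D(6-K/2)} .$$
There are at most $n^{3H}$ choices of $s,S,S'$ and the intervals, and $D\ge\eta L$. For a large constant $K$, w.h.p. the sum is less than $KLD$ for all choices.

Now let $S,S'\in\mathcal F$, so that the sum equals $\sum_i\mathrm{err}(U_{I_i})$. Choose each $I_i$ so as to maximise $\mathrm{err}(U_{I_i})$. Then for some $i$, all intervals $I$ starting at $i$ satisfy $\mathrm{err}(U_I)<KL$. These intervals give a sequence $S=U_0,U_1,\dots,U_D=S'$ of single exchanges.

By Lemma 1(d), one literal rejects any $\lfloor L/2\rfloor$ given examples. Hence there are sets $E_t$ of at most $3K+1$ literals with $U_t\cup E_t\in\mathcal F$ and $E_0=E_D=\emptyset$. We pass from $U_t\cup E_t$ to $U_{t+1}\cup E_{t+1}$ by first adding and then deleting literals. **q.e.d.**

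For the converse, we show that a long path of short terms would leave too large a part of the cube free of examples. The subcubes of consecutive terms overlap heavily. We therefore select terms whose subcubes are almost disjoint, but which together contain few literals.

**Lemma 3** *Let $V_0,\dots,V_t$ be $s$-sets with $|V_{u+1}\setminus V_u|\le1$ for all $u$. Let $q$ be a power of two with $|V_t\setminus V_0|\ge5q$. Then the sequence has members $U_1,\dots,U_q$ such that*

$$(5)\qquad |U_1\cup\dots\cup U_q|\le s+5q,\qquad \sum_{j<j'}2^{-|U_{j'}\setminus U_j|}\le q/8 .$$

**Proof:** Let $e_i:=5\cdot2^i-2i-5$, so that $e_0=0$ and $e_{i+1}=2e_i+2i+3$. We prove the following by induction on $i$. If $|V_t\setminus V_0|\ge e_i$, then there are $2^i$ members, among them $V_0$, whose union has at most $s+e_i$ elements and for which the sum in (5) is at most $(2^i-1)/8$. The case $i=0$ is trivial.

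Suppose $|V_t\setminus V_0|\ge e_{i+1}$. Take a family for $i$, and let $W$ be its union. The number $|V_u\setminus W|$ starts at $0$, changes by at most one per step, and ends at a value of at least $e_i+2i+3$. Let $u$ be the last index at which it equals $2i+3$. From $u$ on it is at least $2i+3$, and $|V_t\setminus V_u|\ge e_i$.

Take a second family for $i$ from the sequence $V_u,\dots,V_t$. The union of both families has at most $s+e_i+(2i+3)+e_i$ elements. Each of the $4^i$ mixed pairs contributes at most $2^{-2i-3}$. The total sum is thus at most $2(2^i-1)/8+1/8=(2^{i+1}-1)/8$. **q.e.d.**

**Lemma 4** *W.h.p. the following holds for every integer $0\le r\le\Lambda$. If $S$ is connected to $T$ through members of $\mathcal F$ of length at most $s_*-r$, then $|T\setminus S|\le C2^{-r}L$.*

**Proof:** Put $K:=16(\alpha+6)$ and $C:=10K$. The assertion is trivial unless $2^r\ge2K$. Let $s:=s_*-r$, and let $q$ be the least power of two with $q\ge K2^{-r}L$. Then $q\le2K2^{-r}L\le L$.

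Consider $s$-sets $U_1,\dots,U_q$ that satisfy (5), none of which contains $T$. There are at most $n^{s+5q}2^{(s+5q)q}\le n^{2(\alpha+5)L}$ such tuples. By (1) and Bonferroni's inequality, an example lies in $\bigcup_jQ_{U_j}$ with probability at least $2^{-s}(q/2-q/8)\ge q2^{-s}/4$. Hence all $U_j$ belong to $\mathcal F$ with probability at most
$$e^{-q\lambda_s/4}\le n^{-q2^r/8}\le n^{-2(\alpha+6)L}.$$
W.h.p., therefore, $\mathcal F$ contains no such tuple for any $r$.

Suppose $|T\setminus S|>5q$. Follow the path from $S$ up to the first term that misses only one literal of $T$. Fill up each term $V$ to length $s$ with the smallest literals outside $V\cup T$. The resulting sets lie in $\mathcal F$, do not contain $T$, and satisfy the assumptions of Lemma 3. That lemma yields a tuple of the excluded type. **q.e.d.**

We call a sample *typical* if the conclusions of Lemmas 1, 2, and 4 hold. The sample is typical w.h.p.

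**Theorem 2** *For every typical sample, $\Gamma^*=\log\log n+O(1)$.*

**Proof:** A local minimum $S$ does not contain $T$, and all its literals are essential. Hence $s_*-\Lambda-C<|S|\le H$. Extend $S$ to a term $\hat S$ of length $s=\max(|S|,s_*)$. Extend $T$ to a term $S'$ of the same length by literals outside $\hat S$. Then $|\hat S\setminus S'|\ge s_*-\ell\ge\eta L$, and Lemma 2 connects $\hat S$ with $S'$. Thus $T$ is reached from $S$ through terms of length at most $s+C\le|S|+\Lambda+2C$.

For the lower bound, Lemma 1(b) provides an $S\in\mathcal F$ that is disjoint from $T$ and has length at most $s_*-\Lambda+4$. By repeatedly passing to shorter terms, we reach $T$ from $S$ through terms of length at most $|S|+\Gamma^*$. Lemma 4, with a constant $r$ such that $C2^{-r}<1$, gives $|S|+\Gamma^*>s_*-r$. **q.e.d.**

## 4 Convergence Analysis

From now on, the sample is fixed and typical, and probabilities refer to the Markov chain. All estimates are uniform over typical samples, so $\Gamma$ may depend on the sample. We write
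$$g:=\Gamma-\Lambda=\Gamma-\Gamma^*+O(1).$$
Both bounds on the run-time rest on the following comparison between two levels.

**Lemma 5** *Let $\beta\ge\ln n$ and $a\le s_*$. Let $A\subseteq\mathcal F_a$ have density $\rho:=|A|/B_a\ge n^{-\ell}$. Then for all $s\ge a$ and all $\phi$,*
$$\sum_{S\in\mathcal F_s}w(S)\phi(S)^2\le\frac1\rho\Big(n^2(nx)^{s-a}\sum_{S\in A}w(S)\phi(S)^2+e^{\beta((s_*-s)_++C)}\,\mathcal E(\phi)\Big).$$

**Proof:** Put $\bar s:=\max(s,s_*)$ and $j:=\min(\bar s,H)$. For each $S\in\mathcal F_s$, fix a monotone path to a term $\hat S\in\mathcal F_j$. If $s>H$, such a path exists by Lemma 1(c).

Choose $R_a$ uniformly from $A$, and add uniformly chosen new literals to obtain a chain $R_a\subset\dots\subset R_j$. This is a uniform chain conditioned on an event of probability $\rho$. Hence $\Pr\{R_u=V\}\le1/(\rho B_u)$, and
$$\Pr\{|R_j\cap\hat S|>\ell+\eta L\}\le n^\ell\,2^H(H/n)^{\ell+\eta L}\le\tfrac12 .$$
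We condition on the complementary event, which at most doubles all probabilities. Then $|\hat S\setminus R_j|\ge\eta L$. We assign to $S$ a random path of three parts: from $S$ to $\hat S$, from $\hat S$ to $R_j$ by Lemma 2, and down the chain to $R_a$. Its length is at most $2n$, and its terms have length at most $\bar s+C$.

The *load* of a term $V$ is the expected number of $S\in\mathcal F_s$ whose path contains $V$. We claim

$$(6)\qquad \mathrm{load}(V)\le\rho^{-1}n^{\bar s-|V|+C}.$$

*First part.* Either $V\subseteq S$, or $S\subseteq V$ and $|V|\le s_*$. So $V$ is used by at most $n^{s-|V|}$ or at most $2^{s_*}$ terms $S$, respectively. Both numbers are at most $n^{\bar s-|V|+\alpha}$. In particular, a given $\hat S$ arises from at most $n^{\bar s-j+\alpha}$ terms.

*Second part.* Here $|V|\le j+C$, and $V$ contains a $j$-set $U\subseteq\hat S\cup R_j$. There are at most $3^{|V|}$ choices of $U\cap\hat S$ and $U\setminus\hat S$. If $|U\cap\hat S|=i$, these sets can be completed to a pair $(\hat S,R_j)$ in at most $B_{j-i}B_i\le2^jn^j/j!\le2^{j+1}B_j$ ways. Thus at most $n^CB_j$ pairs use $V$, and each contributes at most $2n^{\bar s-j+\alpha}/(\rho B_j)$.

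*Third part.* The contribution is at most $2B_s/(\rho B_{|V|})\le2B_{\bar s}/(\rho B_{|V|})\le2\rho^{-1}n^{\bar s-|V|}$.

This proves (6). As $n\le1/x$, an edge with longer end $V$ is used by at most $\rho^{-1}x^{|V|-\bar s-C}$ paths in expectation. Its weight in $\mathcal E$ is $x^{|V|}$. We erase loops, apply the Cauchy–Schwarz inequality along each path, and sum over $S$:
$$\sum_{S\in\mathcal F_s}\phi(S)^2\le\frac{4B_s}{\rho B_a}\sum_{S\in A}\phi(S)^2+4n\rho^{-1}x^{-\bar s-C}\,\mathcal E(\phi).$$
It remains to multiply by $(n+1)x^s$ and to use $B_s/B_a\le n^{s-a}$. **q.e.d.**

The choice $A=\{T\}$ yields the upper bound on the run-time.

**Lemma 6** *There is a constant $C_0$ such that $g>C_0$ and $b_k\ge\max\{C_0,\,L/(g-C_0)\}$ imply*
$$1-\mathbf a_T(k)=(1+o(1))\,n\,x_k ,$$
*uniformly in $k$, $\Gamma$, and the initial distribution.*

**Proof:** Let $\beta\ge\ln n$ and $\phi(T)=0$. To the levels above $s_*-\Lambda-C$ we apply Lemma 5 with $A=\{T\}$. On a lower level $s$, all terms contain $T$, and we lead them to $T$ by deletions. A term $V$ lies on at most $n^{s-|V|}\le x^{|V|-s}$ of these paths, so the level contributes at most $n(n+1)\mathcal E(\phi)$. Altogether,
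$$\|\phi\|^2\le K(\beta)\,\mathcal E(\phi),\qquad K(\beta):=n^Le^{\beta(\Lambda+C)} .$$
Applied to $\phi-\phi(T)$ for arbitrary $\phi$, this bounds the spectral gap from below by $1/K(\beta)$. Since all eigenvalues are at least $-1+1/n$, the non-trivial ones have modulus at most $1-1/K(\beta)$.

Write $\beta=\beta_k$, $x=x_k$, and $K=K(\beta_k)$. For large $C_0$, the assumptions give $K\le(k+2)x^5$. Let $\pi_j$ be the stationary distribution at $\beta_j$, and let $\delta_j$ be the norm of $\mathbf a(j)/\pi_j-1$ in $L^2(\pi_j)$.

For $k/2\le j<k$ we have $\beta_j\ge\ln n$, and $\Delta:=\beta_{j+1}-\beta_j$ satisfies $n\Delta\le2n/(k+2)\le x^3/K$. Since $e^{-n\Delta}\le\pi_j/\pi_{j+1}\le e^{n\Delta}$, the triangle inequality gives
$$\delta_{j+1}\le e^{n\Delta/2}(1-1/K)\,\delta_j+2n\Delta\le e^{-1/(2K)}\delta_j+2x^3/K .$$
Initially, $\delta_j\le(\min\pi_j)^{-1/2}\le e^{n\beta}$. Hence $\delta_k\le\exp(n\beta-e^{5\beta}/7)+6x^3=O(x^3)$, and $|\mathbf a_T(k)-\pi_k(T)|=O(x^3)$.

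It remains to compute $\pi_k(T)$. By Lemma 1(c), all $|\mathcal N_S|$ equal $(1+o(1))n$. The sum of $x^{|S|}$ over the proper supersets of $T$ is $(1+o(1))\,nx^{\ell+1}$. By Lemma 1(a), the members of $\mathcal F$ not containing $T$ have length at least $(1+2\eta)\ell$. They contribute at most $2(nx)^{(1+2\eta)\ell}\le x^{\ell+2}$, because $b_k\ge C_0$. Thus $1-\pi_k(T)=(1+o(1))\,nx$. **q.e.d.**

The lower bound concerns times at which this spectral gap is too small to be of use. We replace it by an inequality which says only that long terms are left quickly.

**Lemma 7** *The inequality*

$$(7)\qquad \sum_{S\in\mathcal F}w(S)\,(|S|-h)\,\phi(S)^2\le K\,\mathcal E(\phi)$$

*holds for all $\phi$ in both of the following cases, where $C_1$ is a constant.*

(i) *$\beta\ge0$, $h=nx+2H+1$, and $K=n^2$.*

(ii) *$b>1$, $h=s_*-d+8b/(b-1)$, and $K=e^{\beta(d+C_1)}$, for any integer $0\le d\le\min\{\log b,\Lambda-3\}$.*

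**Proof:** (i) Let $f(S):=|S|$. By Lemma 1(c), we have $|\mathcal N_S|\,(f-Pf)(S)\ge|S|-H-nx$ and $0\le n+1-|\mathcal N_S|\le H$. Since $|f-Pf|\le1$, it follows that
$$|S|-nx-2H\le(n+1)(f-Pf)(S).$$
We write $\langle\phi^2,f-Pf\rangle$ as a sum over edges, along each of which $f$ changes by one. The Cauchy–Schwarz inequality gives
$$(n+1)\langle\phi^2,f-Pf\rangle\le(n+1)\sqrt{2\mathcal E(\phi)}\,\|\phi\|\le\|\phi\|^2+n^2\mathcal E(\phi).$$

(ii) Apply Lemma 5 to $A=\mathcal F_a$ with $a=s_*-d$. By Lemma 1(b), $1/\rho\le\min\{e^{3\beta},n^\ell\}$. For $s>h':=a+7b/(b-1)$ we have $(nx)^{s-a}\le e^{-7\beta}$ and $(s_*-s)_+\le d$. Summation over these levels gives
$$\sum_Sw(S)(|S|-h')\phi(S)^2\le n^4e^{-4\beta}\|\phi\|^2+n^2e^{\beta(d+C+3)}\mathcal E(\phi).$$
The assertion follows from $n\le e^\beta$ and $h\ge h'+1$. **q.e.d.**

Next we treat the initial phase, in which the chain does not notice the sample. Let $\Gamma_0:=C_1+14$ and assume $\Gamma\ge\Gamma_0$. Let $k_0$ be the first step with $nx_k\le L^4$. Then $k_0=n^{(1-o(1))\Gamma}$ and $n^7\le k_0\le n^\Gamma$. Let $\nu$ be the product distribution $\nu(S):=x_{k_0}^{|S|}(1+x_{k_0})^{-n}$ on all subsets of $[n]$.

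**Lemma 8** *W.h.p., $|X_k|>H$ for all $k\le\min\{k_0,n^{L^2}\}$. If $\Gamma\le L^2$, the distribution of $X_{k_0}$ has total variation distance $o(1)$ from $\nu$.*

**Proof:** Let $\tilde X_k$ be the same chain on all subsets of $[n]$, without examples. Before step $k_0$, at any length up to $L^4/3$, an upward move is at least twice as likely as a downward move. In this range $2^{-|\tilde X_k|}$ is therefore a supermartingale, and an excursion below length $L^4/3$ reaches length $L^4/6$ with probability $2^{-\Omega(L^4)}$.

Given its length $s$, the set $\tilde X_k$ is uniformly distributed. By Lemma 1(e), one of its $(s-1)$-subsets lies outside $\mathcal F$ with probability at most $sm(2/3)^{s-1}$. This is $2^{-\Omega(L^4)}$ for $s\ge L^4/6$.

We sum over at most $n^{L^2}=2^{L^3}$ steps. W.h.p. all these $\tilde X_k$ are longer than $L^4/6$ and lie in $\mathcal F$ together with all adjacent sets. As long as this is the case, $X$ and $\tilde X$ have the same transition probabilities and can be coupled to agree. This proves the first assertion.

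If $\Gamma\le L^2$, the coupling lasts until step $k_0$. Freeze the parameter of $\tilde X$ at $x=x_{k_0}$ during the last $n^3$ steps. This changes the distribution by at most $2n^6/k_0=o(1)$. The frozen chain is reversible with respect to $\nu$, and its eigenvalues are $1-j(1+x)/(n+1)$ for $0\le j\le n$. Since $\min\nu\ge n^{-n}$, its distance from $\nu$ after $n^3$ steps is at most $n^{n/2}e^{-n^3/(n+1)}=o(1)$. **q.e.d.**

Suppose $\Gamma_0\le\Gamma\le L^2$. By Lemma 8, after one auxiliary random choice at step $k_0$, there is an event $\mathcal G$ of probability $1-o(1)$ with the following properties. It is determined at step $k_0$, it implies $|X_k|>H$ for all $k\le k_0$, and
$$\mu_k(S):=\Pr\{\mathcal G,\ X_k=S\}$$
satisfies $\mu_{k_0}\le\nu$. We define $d(b):=0$ for $b\le1$, and otherwise
$$d(b):=\big\lfloor\min\{\log b,\ \Lambda-3,\ \Gamma-C_1-2\}\big\rfloor .$$

**Lemma 9** *If $\Gamma_0\le\Gamma\le L^2$, then for all $k\ge k_0$ and all $S\in\mathcal F$,*
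$$\mu_k(S)\le n^{-s_*+C\Lambda}\exp\big(\beta_k\,(s_*-|S|-d(b_k)+C)\big).$$

**Proof:** Define $h(\beta)$ by Lemma 7(i) for $b\le1+1/L$, and by Lemma 7(ii) with $d=d(b)$ for larger $b$. At every step $k\ge k_0$, we have $0\le h(\beta_k)\le n$, and (7) holds with $K=(k+2)/n^2$.

Let $w_k$ and $P_k$ belong to $\beta_k$, and set
$$u_k:=\mu_k/w_k,\qquad M_k:=\sum_Sw_k(S)\,u_k(S)^n .$$
Write $\Delta:=\beta_{k+1}-\beta_k\le1/(k+2)$, $h=h(\beta_k)$, and $\psi:=P_k(u_k^{n/2})$. Reversibility gives $u_{k+1}(S)=e^{\Delta|S|}(P_ku_k)(S)$, and Jensen's inequality gives $(P_ku_k)^n\le\psi^2$. Therefore
$$M_{k+1}\le e^{n\Delta h}\sum_Sw_k(S)\,e^{n\Delta(|S|-h)}\,\psi(S)^2 .$$
Since $\Delta\le n^{-7}$, the exponential inside the sum is at most $1+n\Delta(|S|-h)+n\Delta$. By (7) and then (3),
$$M_{k+1}\le e^{n\Delta h}\Big((1+n\Delta)\|\psi\|^2+\tfrac1n\mathcal E(\psi)\Big)\le e^{n\Delta(h+1)}M_k .$$

At the start, $u_{k_0}\le(1+x_{k_0})^{-n}\le2e^{-nx_{k_0}}$ and $\sum_S\mu_{k_0}(S)\le1$. Hence $M_{k_0}^{1/n}\le3e^{-nx_{k_0}}$. The function $h$ consists of two monotone pieces with values in $[0,n]$, so its Riemann sums differ from its integral by $o(1)$. With $\beta=\beta_k$ we obtain

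$$(8)\qquad \tfrac1n\ln M_k\le-nx_{k_0}+\int_{\beta_{k_0}}^{\beta}h(\beta')\,d\beta'+\beta+O(1).$$

The first piece has length $O(\Lambda)$ and contributes at most $nx_{k_0}+O(L\Lambda)$ to the integral. For the second piece we use
$$\int_1^bd(t)\,dt=\sum_{i=1}^{d(b)}(b-2^i)\ge b\,d(b)-2b,\qquad\int_{1+1/L}^b\frac{t\,dt}{t-1}\le2b+\ln L .$$
Its contribution is thus at most $(\beta-\ln n)s_*-\beta d(b)+18\beta+O(L\Lambda)$. If $\beta$ lies in the first piece, then $d(b)=0$ and $(\beta-\ln n)s_*\ge-O(L\Lambda)$. In both cases, (8) yields
$$\tfrac1n\ln M_k\le(\beta-\ln n)s_*-\beta\,d(b)+C\beta+C\Lambda\ln n .$$
Finally, $\mu_k(S)\le w_k(S)^{1-1/n}M_k^{1/n}\le(n+1)\,e^{-\beta(|S|-1)}M_k^{1/n}$. **q.e.d.**

We combine this estimate with the barrier from Lemma 4.

**Lemma 10** *Let $\Gamma_0\le\Gamma\le L^2$ and $1\le b\le L$, and let $0\le r\le\Lambda$ be an integer. Then $\Pr\{\tau+2\le n^{b\Gamma}\}\le o(1)+n^{E}$, where*
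$$E=-L+C2^{-r}L+C\Lambda+b\,\big((\Gamma-\log b)_++r+C\big).$$

**Proof:** Let $G$ be the set of terms of length exactly $s_*-r$ that are connected to $T$ through terms of at most this length. On $\mathcal G$, the chain cannot reach $T$ without visiting $G$ at a step $k>k_0$. By Lemma 4, $|G|\le2^\ell n^{s_*-\ell+C2^{-r}L}$. Lemma 9 and $e^{\beta_k\Gamma}=k+2$ give
$$\mu_k(G)\le\frac1{k+2}\;n^{-L+C2^{-r}L+C\Lambda}\;n^{b_k(\Gamma-d(b_k)+r+C)} .$$
For $b_k\le b\le L$ we have $\Gamma-d(b_k)\le(\Gamma-\log b)_++\log(b/b_k)+C$, and $b_k\log(b/b_k)\le b$. Hence $\mu_k(G)\le n^{E-1}/(k+2)$ for a suitable $C$. The sum of $1/(k+2)$ over these steps is at most $b\Gamma\ln n\le n$. **q.e.d.**

We can now determine the run-time. Recall that $L=\log n$ and $g=\Gamma-\log\log n=\Gamma-\Gamma^*+O(1)$.

**Theorem 3** *Let $\alpha>1$ be fixed, let the samples be typical, and let the chain start from $[n]$ with cooling constant $\Gamma=\Gamma(n)$.*

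(a) *If $g\to\infty$ and $\Gamma=o(L)$, then w.h.p.*
$$\tau=n^{(1+o(1))\,L\,\Gamma/g}.$$
*Under the same assumptions, uniformly for $0<\varepsilon\le1/2$,*
$$k_\varepsilon=\big(n^{L/g}+1/\varepsilon\big)^{(1+o(1))\,\Gamma}.$$

(b) *If $\Gamma\ge\Gamma_0$ and $g$ is bounded from above, then w.h.p. $\tau\ge n^{\Omega(L\Gamma)}$. This includes $\Gamma=\Gamma^*$. If in addition $g\ge C_0+1$, then w.h.p. $\tau=n^{\Theta(\log n\log\log n)}$.*

(c) *If $\Gamma\to\infty$, in particular if $\Gamma\ge\Gamma^*$, then w.h.p. $\tau\ge n^{(1-o(1))L}$.*

**Proof:** Fix $0<\delta<1$.

(a) Apply Lemma 10 with $b=(1-\delta)L/g$ and $r=\lfloor\log g\rfloor$. Then $\Gamma-\log b=g+\log g+O(1)$, and hence $E=-\delta L+o(L)$. This is the lower bound on $\tau$. Lemma 6 applies to all $k\ge k_+:=n^{\Gamma L/(g-C_0)}$ and gives the upper bound.

Lemma 6 also gives $k_\varepsilon\le\max\{k_+,(2n/\varepsilon)^\Gamma\}+1$. Since $\mathbf a_T(k)\le\Pr\{\tau\le k\}$, we have $k_\varepsilon\ge k_+^{1-o(1)}$. If $k:=\lfloor\varepsilon^{-\Gamma}\rfloor$ is at least $k_+$, then $1-\mathbf a_T(k)\ge nx_k/2>\varepsilon$, so that $k_\varepsilon>k$. As $L/g\to\infty$, these three estimates prove the formula for $k_\varepsilon$.

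(b) Choose a constant $r$ with $C2^{-r}\le1/4$, and let $b=\kappa L$. Then
$$E\le-\tfrac34L+o(L)+\kappa L\,\big(\log(1/\kappa)+O(1)\big).$$
This is at most $-L/2$ for a small constant $\kappa>0$. If $g\ge C_0+1$, Lemma 6 applies at $k=\lceil n^{\Gamma L}\rceil$.

(c) If $\Gamma\le(1-\delta)L$, apply Lemma 10 with $b=(1-\delta)L/\Gamma$ and $r=\lfloor\log\Gamma\rfloor$. Then $E\le-\delta L+o(L)$. Otherwise, Lemma 8 shows that w.h.p. $\tau>\min\{k_0,n^{L^2}\}\ge n^{(1-\delta-o(1))L}$. **q.e.d.**

## 5 Concluding Remarks

For uniformly distributed examples, the configuration space of [1] has escape depth $\log\log n+O(1)$. Nevertheless, no convergent logarithmic schedule, started from the full conjunction, improves the leading exponent of exhaustive search. For $\Gamma=2\log\log n$ and constant $\varepsilon$, the assumptions of [1, Theorem 2] are met, including convergence within $n^{O(n)}$ steps by Lemma 6. The time needed is $n^{(2+o(1))\log n}$ rather than the $n^{O(\log\log n)}$ stated there.

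For $\alpha>2$, these instances are easy for other methods. A coordinate outside $T$ equals $1$ with probability $1/2$, and a coordinate in $T$ with probability at most $1/2-1/(4n)$. By Hoeffding's inequality, counting the ones in each coordinate identifies $T$ w.h.p. in time $O(mn)$.

Two questions remain open. We have no matching upper bound at the critical value $\Gamma=\Gamma^*$ itself. We also do not know whether a schedule other than the logarithmic one can find $T$ in $n^{o(\log n)}$ transitions.
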